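# A sharp regularity threshold for $L_2$ string stability of unidirectional chains in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of double integrators with constant target spacing, in continuous time, with exact relative measurements and no delay. We prove that the memoryless predecessor-following law $u_k=\beta(\dot e_k+(\mu e_k)^{7/5})^{1/7}$ is $L_2$ string stable. For disturbances acting on all vehicles, with total energy below a level set by the gains, the total energy of the spacing errors $e_k$ is bounded independently of the chain length $N$. The Hölder exponent $1/7$ is sharp among unidirectional local controllers whose forces grow at most linearly at infinity and whose internal dynamics are linearly bounded. For an exponent $\theta\in[1/7,1]$ at the equilibrium, the best achievable error energy in this class has order $N^{(7\theta-1)/(1+\theta)}$. With bidirectional coupling and the same growth conditions, $L_2$ string stability is impossible for $\theta>1/3$, and BIBO string stability is impossible for every modulus of continuity.

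## I. Introduction

A chain of vehicles is string stable if bounded disturbances cause spacing errors that stay bounded however long the chain is. The basic version of the problem has double-integrator vehicles, a constant target spacing, and controllers that only see relative states of nearby vehicles. Work on this version has mostly produced negative results, or positive results for modified problems:

- For linear predecessor following, some disturbances are necessarily amplified along the chain [2], [3]. Related obstructions hold with bidirectional coupling and with local communication [4]–[6].
- Feedback from absolute velocity, as in time-headway policies, removes the obstruction [6], [7]. Without it, bidirectional or heterogeneous linear designs can bound the propagation of a disturbance acting on the leader [8]–[10].
- For nonlinear relative feedback, Hao and Barooah [11] prove stability at each fixed length, and study the dependence on length by simulation. The nonlinear string stability results of [12], [13] use a reference trajectory or absolute velocities. Prescribed-performance laws [14] confine the errors with a feedback that becomes unbounded at the edge of the allowed region.
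- Farnam and Sarlette [1] prove that no homogeneous controller with a fixed sampling period is string stable, even with nonlinearity, memory and communication. They conjecture the same for all "reasonable" continuous-time controllers.

The argument of [1] relies on information crossing boundedly many vehicles per time step. In continuous time no such limit is given in advance, and the speed of information depends on the feedback. Can a continuous nonlinear feedback make it large enough? If so, how irregular must it be?

Our main result answers both questions for unidirectional chains, using the definitions of [1].

> With exact, undelayed measurements, the law
> $$u_k=\beta\big(\dot e_k+(\mu e_k)^{7/5}\big)^{1/7}$$
> is $(\ell_2,\ell_2)$ string stable. It is continuous, memoryless, identical for all followers and independent of $N$, and it uses only the gap to the predecessor and its rate. The two gains can be tuned to any given disturbance energy and error tolerance. Conversely, no unidirectional local controller with Hölder exponent above $1/7$ at the equilibrium is $(\ell_2,\ell_2)$ string stable. This converse allows heterogeneous, time-varying, $N$-dependent and communicating controllers, subject to the uniform growth bounds (3) below.

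We also find the optimal growth in $N$ for every exponent above $1/7$, and prove impossibility results for bidirectional chains under (3). The conjecture of [1] is thus true if "reasonable" means uniformly Lipschitz. If it means continuous, the conjecture is false for the standard $L_2$ definition, but remains true under (3) for the BIBO definition.

Nested fractional powers are familiar from finite-time and nonsmooth stabilization [15], [16]. To get bounds uniform in $N$, we treat the chain as a discretized scalar conservation law and use an interaction functional. That method goes back to Glimm [17] and to Varadhan; see Golse and Perthame [18] for its history and its use when entropy production has no sign. The lower bounds use an exponential-weight estimate of Lieb–Robinson type [19], together with the idea from [1] of letting parts of the chain drift apart before they can be informed. All estimates needed are proved here.

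Section II gives the setting. Section III proves the positive result. Section IV proves the impossibility results and discusses the model. Section V lists what remains open.

## II. Problem definition

### A. Model setting

The vehicles $k=0,\dots,N$ obey
$$\ddot x_k(t)=u_k(t)+d_k(t),\qquad t\ge0, \tag{1}$$
with control $u_k$ and disturbance $d_k$. The spacing errors are $e_k=x_{k-1}-x_k$ for $k=1,\dots,N$.

Each vehicle may carry a finite-dimensional state $\xi_k$, which its neighbors can read. This models both memory and communication. Put $z_0=\xi_0$ and $z_k=(e_k,\dot e_k,\xi_k)$, and let $Z_k$ collect the $z_j$ with $|j-k|\le r$. A controller is a family of laws
$$u_k=f_k(t,Z_k),\qquad \dot\xi_k=h_k(t,Z_k), \tag{2}$$
measurable in $t$ and continuous in $Z_k$. The laws may depend on $k$ and $N$.

**Assumptions on the controller:**

- The range $r\ge1$ is independent of $k$ and $N$.
- With $|\cdot|$ the maximum norm,
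$$|f_k(t,Z)|\le\omega(|Z|),\qquad |h_k(t,Z)|\le\Lambda|Z|. \tag{3}$$
Here $\Lambda\ge1$, and $\omega$ is continuous, concave and strictly increasing with $\omega(0)=0$. Both are independent of $k$ and $N$.

The controller has *exponent* $\theta\in(0,1]$ and *coefficient* $\beta>0$ if (3) holds, for some $\Lambda$, with
$$\omega(\zeta)=\beta\zeta^\theta+\Lambda\zeta .$$
Uniformly Lipschitz controllers vanishing at zero have exponent $1$. A controller with exponent $\theta$ also has every smaller exponent. The controller is *unidirectional* if $f_k$ and $h_k$ depend only on the $z_j$ with $j\le k$.

The right-hand sides grow at most linearly. Carathéodory solutions therefore exist for all time when $d$ is locally integrable. A solution is *from rest* if $z_k(0)=0$ for all $k$.

### B. Control objective

For $1\le p,q\le\infty$, let $\|d\|_{p,q}$ be the $\ell_q$ norm over $k$ of the norms $\|d_k\|_{L_p[0,\infty)}$. We write $\|d\|=\|d\|_{2,2}$, and use the same notation for $e$.

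The following are the continuous-time versions of the four definitions in [1], with $p,q$ finite. Each asks for $C_1,C_2>0$, independent of $N$, such that the implication holds for every solution from rest.

**Definition 1** ($\ell_{p,q}$): $\|d\|_{p,q}\le C_1$ implies $\|e\|_{p,\infty}\le C_2$.

**Definition 2** ($(\ell_p,\ell_q)$): $\|d\|_{p,q}\le C_1$ implies $\|e\|_{p,q}\le C_2$.

**Definition 3** ($(\ell_p,\ell_\infty)$): $\|d\|_{p,\infty}\le C_1$ implies $\|e\|_{p,\infty}\le C_2$.

**Definition 4** (BIBO): $\|d\|_{\infty,\infty}\le C_1$ implies $\|e\|_{\infty,\infty}\le C_2$.

Our main subject is Definition 2 with $p=q=2$, which implies Definition 1 with $p=q=2$. We quantify it by the worst error energy over solutions from rest,
$$\Gamma_N(D)=\sup\{\|e\|^2:\ \|d\|\le D\}.$$
Its growth will be governed by
$$\sigma=\frac{7\theta-1}{1+\theta},$$
which runs from $0$ to $3$ as $\theta$ runs from $1/7$ to $1$.

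**Remark 1:** For linear controllers, Definition 2 with $p=q=2$ is the usual uniform $H_\infty$ bound. For nonlinear ones the limit on $\|d\|$ matters. We will obtain a linear gain bound on any prescribed ball of disturbances. Theorem 5(d) shows that no controller satisfying (3) has such a bound for all disturbances. □

## III. Main possibility result

Write $\langle z\rangle^a=\operatorname{sign}(z)|z|^a$. For $1/7\le\theta\le1$ and $\beta,\mu>0$, consider
$$u_0=0,\qquad u_k=\beta\big\langle\dot e_k+\langle\mu e_k\rangle^{\gamma}\big\rangle^{\theta},\qquad \gamma=\frac3{2+\theta}. \tag{4}$$
At $\theta=1/7$ this is the law of the introduction, and at $\theta=1$ it is a PD controller.

We have $|u_k|\le\beta|\dot e_k|^\theta+\beta|\mu e_k|^{\gamma\theta}$, with $\theta<\gamma\theta<1$ when $\theta<1$. So (4) has exponent $\theta$ and coefficient $2\beta$, as long as $\mu$ stays bounded in $N$.

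In this section, constants $c,C,C_3,C_4$ depend only on $\theta$. Lemmas 1 and 2 take $\beta=1$.

### A. The chain as a conservation law

Put $m=1/\theta\in[1,7]$ and $s_k=\dot e_k+\langle\mu e_k\rangle^\gamma=\langle u_k\rangle^m$. Since $\gamma\ge1$, each $s_k$ is locally absolutely continuous, and
$$\dot s_k=(u_{k-1}+d_{k-1})-(u_k+d_k)+\rho_k,\qquad \rho_k=\gamma\mu|\mu e_k|^{\gamma-1}\dot e_k. \tag{5}$$
Thus $s$ is transported along the chain with flux $u+d$, and the position feedback acts as a source $\rho$. Define $w_k=u_k-u_{k-1}$ and
$$H=\frac m{m+1}\sum_{k=1}^N|u_k|^{m+1},\qquad 
B(T)=H(0)+\int_0^T\Big(\sum_{k=0}^Nd_k^2+\sum_{k=1}^N|u_k\rho_k|\Big)dt .$$

Let $\phi$ be $M$-Lipschitz with $\phi(0)=0$. Set $\Phi(u)=\int_0^u\phi$ and $J_j=\Phi(u_j)+d_j\phi(u_j)$, so that $J_0=0$. Multiplying (5) by $\phi(u_j)$ gives
$$\phi(u_j)\dot s_j=J_{j-1}-J_j+R_j, \tag{6}$$
where
$$R_j=\big[\Phi(u_j)-\Phi(u_{j-1})-\phi(u_j)w_j\big]+d_{j-1}\big[\phi(u_j)-\phi(u_{j-1})\big]+\phi(u_j)\rho_j .$$
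The two brackets are at most $Mw_j^2/2$ and $M|w_j|$ in absolute value. Hence
$$|R_j|\le M\big(w_j^2+d_{j-1}^2+|u_j\rho_j|\big). \tag{7}$$

**Lemma 1:** *For every $T\ge0$ and $1\le l\le N$,*
$$H(T)+\frac14\int_0^T\Big(u_N^2+\sum_{j=1}^Nw_j^2\Big)dt\le B(T),\qquad \int_0^Tu_l^2\,dt\le4B(T).$$

*Proof:* Take $\phi(u)=u$ in (6). The left side is the derivative of $\frac m{m+1}|s_j|^{1+\theta}=\frac m{m+1}|u_j|^{m+1}$. On the right,
$$R_j=-\tfrac12w_j^2+d_{j-1}w_j+u_j\rho_j\le-\tfrac14w_j^2+d_{j-1}^2+|u_j\rho_j|,$$
and $J_l=\frac12u_l^2+d_lu_l\ge\frac14u_l^2-d_l^2$. Summing over $j\le l$ and integrating gives the second claim. The case $l=N$ gives the first. □

### B. A bound on the whole chain

Summing Lemma 1 over the vehicles costs a factor $N$. That loss is real for linear transport, where a slow wave crosses the chain almost unchanged. For $m>1$, different amplitudes travel at different speeds, and the next lemma turns this into a bound with no factor $N$.

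**Lemma 2:** *If $m>1$, then for every $N$ and $T$,*
$$\int_0^T\sum_{k=1}^N|u_k|^{m+3}\,dt\le C\,B(T)^2 .$$

*Proof:* Define the antisymmetric kernel and the functional
$$W(a,b)=|ab|^{m+1}\,\frac{b^2-a^2}{a^2+b^2},\qquad Q=\sum_{1\le j<k\le N}W(u_j,u_k),$$
with $W(0,0)=0$. Then $|Q|\le4H^2$.

*Step 1: the kernel.* Let
$$\chi(\zeta)=\frac{1-\zeta^2}{1+\zeta^2},\qquad \psi(\zeta)=\frac{(m+1)\zeta\chi(\zeta)+\zeta^2\chi'(\zeta)}{m}.$$
Set $P(a,b)=|b|^{m+2}\psi(a/|b|)$ for $b\ne0$, and $P(a,0)=0$. Differentiation gives
$$\partial_aW(a,b)=m|a|^{m-1}P(a,b).$$

The function $\psi$ is odd and rational, has no real pole, and grows linearly. So $\psi'$ is bounded. It follows that $P(\cdot,b)$ vanishes at $0$ and is Lipschitz with constant $C|b|^{m+1}$, and that $P$ is continuous on $\mathbb R^2$.

Since $m\psi=(m-1)\zeta\chi+(\zeta^2\chi)'$ and $\chi(1)=0$, we also have
$$\int_0^bP(a,b)\,da=\kappa|b|^{m+3},\qquad \kappa=\frac{m-1}m\Big(\ln2-\frac12\Big)>0. \tag{8}$$

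*Step 2: the derivative of $Q$.* View $W$ as a function of $s=\langle a\rangle^m$ and $s'=\langle b\rangle^m$. Its partial derivatives are $P(a,b)$ and $-P(b,a)$. This remains true on the axes, because $|W|\le|ss'|^{1+\theta}$. Thus $W$ is $C^1$ in $(s,s')$, and almost everywhere
$$\dot Q=\sum_{k=1}^NX_k,\qquad X_k=\sum_{j<k}P(u_j,u_k)\dot s_j-\sum_{j>k}P(u_j,u_k)\dot s_j .$$

*Step 3: telescoping.* Fix a time and an index $k$. Apply (6) with $\phi=P(\cdot,u_k)$ and $M=C|u_k|^{m+1}$. Both sums telescope, giving
$$X_k\le-J_{k-1}-J_k+J_N+\sum_j|R_j| .$$
Put
$$G=u_N^2+\sum_{j=1}^N\big(w_j^2+|u_j\rho_j|\big)+\sum_{j=0}^Nd_j^2 .$$
Then $\sum_j|R_j|\le MG$ by (7), and $|J_N|\le M(u_N^2+d_N^2)\le MG$. Between $u_{k-1}$ and $u_k$ we have $|\phi|\le M(|u_k|+|w_k|)$, so
$$|J_{k-1}-\Phi(u_k)|\le M(|u_k|+|w_k|)(|w_k|+|d_{k-1}|),\qquad |J_k-\Phi(u_k)|\le M|u_k||d_k| .$$
By (8), $\Phi(u_k)=\kappa|u_k|^{m+3}$. Each of $|w_k|,|d_{k-1}|,|d_k|$ is at most $\sqrt G$. Therefore
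$$X_k\le-2\kappa|u_k|^{m+3}+3M|u_k|\sqrt G+4MG\le-\kappa|u_k|^{m+3}+C|u_k|^{m+1}G,$$
where the last step is Young's inequality.

*Step 4: integration.* Summing over $k$ yields
$$\dot Q\le-\kappa\sum_k|u_k|^{m+3}+CHG .$$
By Lemma 1, $H\le B(T)$ on $[0,T]$ and $\int_0^TG\,dt\le5B(T)$. Integrating and using $|Q|\le4H^2$ proves the claim. □

### C. Consequences for string stability

It remains to control the source term in $B$. The exponent $\gamma$ was chosen so that this term and the error energy are bounded by the same power of $u$. We allow initial errors too, measured by
$$S(t)=\sum_{k=1}^N\big(|\dot e_k(t)|^{1+\theta}+|\mu e_k(t)|^{3-\gamma}\big).$$

**Theorem 3:** *Let $1/7\le\theta\le1$. There are $c,C>0$, depending only on $\theta$, with the following property. Consider any solution of (1), (4) and any $E>0$ such that*
$$\frac{\|d\|^2}\beta+S(0)\le E,\qquad \mu\,N^{\sigma/3}E^{1-\sigma/3}\le c\,\beta. \tag{9}$$
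*Then*
$$\|e\|^2\le\frac{CE}{\mu^3},\qquad \max_k\int_0^\infty u_k^2\,dt\le C\beta E,\qquad \sup_tS(t)\le CE. \tag{10}$$

*In particular, take $\theta=1/7$, any $D,\beta>0$, and $\mu=c\beta^2/D^2$. For every $N$, all solutions from rest with $\|d\|\le D$ satisfy*
$$\|e\|\le C\,D^3\beta^{-7/2}\,\|d\|,\qquad \max_k\|u_k\|_{L_2}\le C\|d\|. \tag{11}$$

*Proof:* Rescale by $\tilde t=\beta t$ and $\tilde x=\beta x$. This replaces $(\beta,\mu)$ by $(1,\mu/\beta)$ and leaves $S$ unchanged. It divides $\|d\|^2$ and $\int u_k^2$ by $\beta$, and multiplies $\|e\|^2$ by $\beta^3$. Both (9) and (10) are preserved, so we may assume $\beta=1$.

Set $y_k=\langle\mu e_k\rangle^{\gamma\theta}$ and $n=2m/\gamma=(4m+2)/3$. Then
$$\dot e_k=\langle u_k\rangle^m-\langle y_k\rangle^m,\qquad |y_k|^n=\mu^2e_k^2,\qquad |y_k|^{m+1}=|\mu e_k|^{3-\gamma}. \tag{12}$$
In particular, $S$ is within constant factors of $H+\sum_k|y_k|^{m+1}$. Define
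$$U(T)=\int_0^T\sum_k|u_k|^n\,dt .$$

*Step 1: the position loop.* By (12) and Young's inequality,
$$\frac d{dt}\frac{|y_k|^{m+1}}{3-\gamma}=\mu\langle y_k\rangle^{n-m}\big(\langle u_k\rangle^m-\langle y_k\rangle^m\big)\le\frac mn\,\mu\big(|u_k|^n-|y_k|^n\big).$$
Summing and integrating gives
$$\sum_k|y_k(T)|^{m+1}+\mu\int_0^T\sum_k|y_k|^n\,dt\le C\big(E+\mu U(T)\big). \tag{13}$$

*Step 2: the source.* By (12), $\rho_k=\gamma\mu|y_k|^{n-m-1}\dot e_k$, where $n-m-1=(m-1)/3\ge0$. Hence
$$|u_k\rho_k|\le2\gamma\mu\big(|u_k|^n+|y_k|^n\big).$$
Together with (13), this gives
$$B(T)\le C_3\big(E+\mu U(T)\big). \tag{14}$$

*Step 3: interpolation.* Since $\sigma=(7-m)/(m+1)$,
$$n=\frac\sigma3\cdot2+\Big(1-\frac\sigma3\Big)(m+3).$$
Lemma 1 gives $\int_0^T\sum_ku_k^2\,dt\le4NB(T)$. By Hölder's inequality and Lemma 2,
$$U(T)\le C_4\,N^{\sigma/3}B(T)^{2-\sigma/3}. \tag{15}$$
For $m=1$ this uses only Lemma 1. For $m=7$ it is exactly Lemma 2.

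*Step 4: closing the estimate.* Suppose $\mu U(T)\le E$. Then (14), (15) and (9) imply
$$\mu U(T)\le C_4(2C_3)^{2-\sigma/3}\,cE\le E/2,$$
once $c$ is small enough. Since $U$ is continuous and $U(0)=0$, the quantity $\mu U$ never reaches $E$.

Thus $\mu U(T)\le E$ and $B(T)\le2C_3E$ for all $T$. Now (12) and (13) give $\mu^3\|e\|^2\le CE$. Lemma 1 and (13) give the other two bounds in (10).

For (11), note that $\sigma=0$ and take $E=\|d\|^2/\beta$. If $d=0$, let $E\downarrow0$. □

By increasing $\beta$, the gain in (11) can be made as small as desired. The bound on $S$ also bounds the peak errors, relative velocities and forces, uniformly in $N$.

For general $\theta$, take $E=D^2/\beta$ and choose $\mu$ to give equality in the second condition of (9). Then
$$\Gamma_N(D)\le C\,\beta^{-3}\big(D^2/\beta\big)^{4-\sigma}N^\sigma. \tag{16}$$

## IV. Matching impossibility results

### A. A disturbance that holds information back

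We return to an arbitrary controller (2), (3). The disturbance will push the front of the chain, and cancel each vehicle's control force until a prescribed release time. If vehicles are released quickly enough, the cancelled forces are small.

Fix $\delta>0$ and put
$$\alpha=\omega(\delta),\qquad K=\max\{\Lambda,\alpha/\delta\},\qquad \tau=\frac1{12rK}.$$
For $N\ge2$ we use two configurations:

- **(U)** The controller is unidirectional, $k_0=0$ and $T=N\tau$.
- **(B)** The controller is arbitrary, $k_0=\lfloor N/2\rfloor$ and $T=k_0\tau$.

In both, $N\tau/3\le T\le N\tau$. The release times are $t_k=|k-k_0|\tau$.

**Lemma 4:** *Let $0<a\le\alpha$. In either configuration there are a disturbance, zero after time $T$, and a solution from rest such that on $[0,T]$*
$$\sum_{k=1}^Ne_k(t)=\frac{at^2}2,\qquad d_k=a\,\mathbf 1_{k\le k_0}-\hat u_k .$$
*Here $\hat u_k(t)=0$ for $t\ge t_k$, and*
$$|\hat u_k(t)|\le\omega\big(2\delta\,2^{-(t_k-t)/(r\tau)}\big)\qquad\text{for }t<t_k. \tag{17}$$

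*Proof:* On $[0,T]$, take a solution from rest of the auxiliary system
$$\ddot x_k=a\,\mathbf 1_{k\le k_0}+\mathbf 1_{t\ge t_k}f_k(t,Z_k),\qquad \dot\xi_k=h_k(t,Z_k).$$
Along it, set $\hat u_k=\mathbf 1_{t<t_k}f_k(t,Z_k)$. The same trajectory solves (1), (2) with the stated $d$. Continue it after $T$ with $d=0$.

Vehicle $N$ has zero acceleration before $T$. Vehicle $0$ has acceleration $a$. In (B) this holds because $t_0=T$. In (U) it holds because $|\dot\xi_0|\le\Lambda|\xi_0|$ forces $\xi_0=0$, and hence $f_0=0$. This proves the formula for $\sum_ke_k=x_0-x_N$.

For (17), let $A_k(t)=\delta\,2^{(t-t_k)/(r\tau)}$. Then
$$\dot A_k=12K\ln2\cdot A_k>8KA_k,\qquad A_j\le2A_k\ \text{ for }|j-k|\le r .$$
Suppose that $|z_j|\le A_j$ for all $j$ on an interval $[0,t^*]$. On that interval $|Z_k|\le2A_k$.

A released vehicle has $A_k\ge\delta$, so concavity gives $|f_k|\le\omega(2A_k)\le2KA_k$. The push enters $\ddot e_k$ only for $k=k_0+1$, where $a\le K\delta\le2KA_k$. Therefore
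$$|\ddot e_k|\le2KA_{k-1}+2KA_k+2KA_k\le8KA_k .$$
Also $|\dot e_k|\le KA_k$ and $|\dot\xi_k|\le2KA_k$. It follows that
$$|z_k(t^*)|\le8K\int_0^{t^*}A_k\,dt<A_k(t^*).$$
So there is no first time at which some $|z_k|$ reaches $A_k$. Hence $|Z_k|\le2A_k$ on $[0,T]$, and (3) gives (17). □

We record three consequences. First, the triangle and Hölder inequalities give, for all $1\le p,q\le\infty$,
$$\|e\|_{p,q}\ge N^{1/q-1}\big\|at^2/2\big\|_{L_p[0,T]}\ge\tfrac16\,a\,N^{1/q-1}T^{2+1/p}. \tag{18}$$
Second, $|\hat u_k|\le\omega(2\delta)\le2\alpha$, so $|d_k|\le3\alpha$.

Third, suppose the controller has exponent $\theta$. Then $\omega(2\delta\zeta)\le2\alpha\zeta^\theta$ for $\zeta\le1$. Integrating (17) gives, for finite $p$,
$$\int_0^T|\hat u_k|^p\,dt\le C(r,\theta,p)\,\alpha^p\tau. \tag{19}$$

### B. Consequences for string stability

**Theorem 5:** *Consider a controller (2), (3) and fix $D>0$. The following hold for solutions from rest and all large $N$, with constants $c>0$ independent of $N$.*

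*(a) If the controller is unidirectional with exponent $\theta$, then $\Gamma_N(D)\ge cN^\sigma$. For $\theta<1$ and coefficient $\beta$, one can take*
$$c=c(r,\theta)\,\beta^{-3}\big(D^2/\beta\big)^{4-\sigma}.$$

*(b) If it has exponent $\theta$, with any coupling direction, then $\Gamma_N(D)\ge cN^{\sigma-1}$. This is unbounded for $\theta>1/3$.*

*(c) For any $\omega$, some $d$ with $\|d\|_{\infty,\infty}\le D$ gives $\|e\|_{\infty,\infty}\ge cN$. If the controller has an exponent $\theta>0$, the same holds in each norm $\|\cdot\|_{p,\infty}$.*

*(d) For any $\omega$, $p$ and $q$, some nonzero $d$ of finite norm gives $\|e\|_{p,q}\ge cN\|d\|_{p,q}$.*

*(e) If the controller has exponent $1$, then for any $p,q$ some $d$ with $\|d\|_{p,q}\le D$ gives $\|e\|_{p,q}\ge cN$ and $\|e\|_{p,\infty}\ge cN^{1-1/q}$.*

*Proof:* (a) Use configuration (U) with $a=\alpha$. Only vehicle $0$ is pushed, so (19) gives
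$$\|d\|^2\le C_5\,\alpha^2\tau N,\qquad C_5=C_5(r,\theta). \tag{20}$$
Since $\omega(\delta)\ge\Lambda\delta$, we have $\tau=\delta/(12r\alpha)$. The right side of (20) is thus proportional to $N\delta\,\omega(\delta)$. Choose $\delta$ to make it equal to $D^2$.

As $N\to\infty$ we get $\delta\to0$ and $\alpha\sim\bar\beta\delta^\theta$. Here $\bar\beta=\beta$ if $\theta<1$, and $\bar\beta=\beta+\Lambda$ if $\theta=1$. For large $N$, up to factors depending only on $r$ and $\theta$,
$$\delta\asymp\Big(\frac{D^2}{\bar\beta N}\Big)^{1/(1+\theta)}.$$
By (18),
$$\|e\|^2\ge\tfrac1{36}\,\alpha^2\tau^5N^4\asymp\bar\beta^{-3}N^4\delta^{5-3\theta}.$$
The claim follows because $(5-3\theta)/(1+\theta)=4-\sigma$.

(b) Use (B) with $a=\alpha/\sqrt N$. The push has energy $a^2(k_0+1)T\le\alpha^2\tau N$, so (20) still holds. With the same $\delta$, the lower bound for $\|e\|^2$ loses a constant and a factor $N$.

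(c) Use (B). Fix $\delta$, independently of $N$, so small that $\|\hat u_k\|_{L_p[0,T]}\le D/2$ for all $k$. For $p=\infty$ this follows from $|\hat u_k|\le2\alpha$. For finite $p$ it follows from (19) and $\tau\le1$. Take $a=\min\{\alpha,\frac D2T^{-1/p}\}$. Then $\|d\|_{p,\infty}\le D$. Since $T$ is of order $N$, (18) gives the claim.

(d) Use (B) with fixed $\delta$ and $a=\alpha$. Then
$$\|d\|_{p,q}\le3\alpha(N+1)^{1/q}T^{1/p}. \tag{21}$$
The ratio of (18) to (21) is of order $T^2/N$, hence of order $N$.

(e) For exponent $1$, $\tau$ does not depend on $\delta$. Repeat (d), choosing $\delta$ so that the right side of (21) equals $D$. Apply (18) with the index pairs $(p,q)$ and $(p,\infty)$. □

Part (e) proves the continuous-time conjecture of [1] for uniformly Lipschitz controllers vanishing at the equilibrium, without assuming homogeneity. The rates are those of [1], and so is the one case left undecided, Definition 1 with $q=1$.

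Combining part (a) with Theorem 3 and (16) gives the sharp statement.

**Corollary 6:** *Among unidirectional controllers (2), (3) with range $r$ and exponent $\theta$:*

1. *$(\ell_2,\ell_2)$ string stability is achievable if and only if $\theta\le1/7$.*
2. *For $1/7\le\theta\le1$ and fixed $D$, the smallest achievable growth order of $\Gamma_N(D)$ is $N^{(7\theta-1)/(1+\theta)}$. It is attained by (4), with $\mu$ tuned to $N$ when $\theta>1/7$.*
3. *For $\theta=1/7$ and coefficient $\beta$, the infimum of $\sup_N\Gamma_N(D)$ equals $D^8/\beta^7$, up to factors depending only on $r$.*

Within this class, extra predecessors, memory, communication and heterogeneity therefore improve on (4) by at most a constant factor for long chains.

### C. How much rests on the ideal model?

- **Sampling.** By [1], law (4) loses string stability when implemented with a fixed sampling period. We claim no robustness uniform in $N$ to delay, actuator lag or sensor noise.
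- **Gain and force.** The slope of (4) is unbounded near the equilibrium, and Theorem 5(e) shows that this cannot be avoided. The forces nevertheless stay moderate. By (11), each vehicle uses at most a universal multiple of the total disturbance energy.
- **Discontinuous feedback.** Continuity at the equilibrium cannot be dropped from the BIBO claim in Theorem 5(c). Take $u_0=0$ and $u_k=\beta\operatorname{sign}(\dot e_k+e_k)$, with $|d_k|\le D<\beta/2$. From rest, this chain has the ideal sliding motion $e\equiv0$, with equivalent control $u_k=d_0-d_k$ in the sense of [20].

### D. Illustrative example

The following heuristic explains the two exponents in the law. It is not used in the proofs.

Take $\beta=1$. Push the leader with a small force $\alpha$ for a time $T=\alpha^{-2}$, which costs unit energy. At this force level, the velocity gain of (4) is of order $K=\alpha^{1-m}$. This is also the number of vehicles that the disturbance crosses per unit time. The leader's displacement $\alpha T^2$ is therefore shared among about $KT$ gaps, and
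$$\|e\|^2\approx T\,\frac{(\alpha T^2)^2}{KT}=\alpha^{m-7}.$$
Boundedness as $\alpha\to0$ requires $m\ge7$, which gives the outer exponent.

Now let $m=7$ and linearize around the constant acceleration $\alpha$. The result is a PD law $K(\dot e+\lambda e)$ with $\lambda=\frac75\mu\alpha^2$. As linear theory predicts, it amplifies some frequencies, by about $1+\lambda/K$ per vehicle. Over $KT$ vehicles the amplification is about $\exp(\lambda T)$. The inner exponent $7/5$ makes $\lambda T$ proportional to the disturbance energy $\alpha^2T$, so this amplification does not grow with $N$.

## V. Concluding discussion

In ideal continuous time, identical memoryless predecessor-following controllers can keep a constant-spacing chain $L_2$ string stable, against disturbances of prescribed energy on all vehicles. The obstruction found in [1] is a limit on the speed of information. Without sampling, that speed is set by how steeply the feedback responds to small errors. For unidirectional controllers satisfying (3), the steepness needed is exactly Hölder exponent $1/7$.

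Several questions are not settled here:

- **Bidirectional coupling.** Theorems 3 and 5(b) place the $(\ell_2,\ell_2)$ threshold between $1/7$ and $1/3$. We do not know its value.
- **One tuning for all energies.** Our gains depend on the energy level $D$. Theorem 5(d) excludes a global linear gain, but leaves open a global nonlinear bound on $\|e\|$ in terms of $\|d\|$.
- **Other norms.** We have not determined the thresholds for Definition 1, or for Definition 2 with $(p,q)\ne(2,2)$.
- **Irregular communication.** The lower bounds use the linear bound on $h_k$ in (3). Non-Lipschitz internal dynamics might carry messages faster than the disturbance of Lemma 4 can hold them back.

## References

[1] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[2] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Automatic Control*, vol. 41, 1996.

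[3] P. Seiler, A. Pant and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[4] P. Barooah and J. P. Hespanha, "Error amplification and disturbance propagation in vehicle strings with decentralized linear control," *Proc. IEEE Conf. Decision and Control*, 2005.

[5] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[6] A. Farnam and A. Sarlette, "About string stability of a vehicle chain with unidirectional controller," arXiv:1810.12616, 2018.

[7] S. Klinge and R. H. Middleton, "Time headway requirements for string stability of homogeneous linear unidirectionally connected systems," *Proc. IEEE Conf. Decision and Control*, 2009.

[8] K. Yamamoto and M. C. Smith, "Bounded disturbance amplification for mass chains with passive interconnection," *IEEE Trans. Automatic Control*, vol. 61, 2016.

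[9] A. Farnam and A. Sarlette, "String stability towards leader thanks to asymmetric bidirectional controller," arXiv:1603.05498, 2016.

[10] R. Pates, "Exploiting heterogeneity in the decentralised control of platoons," arXiv:2406.07271.

[11] H. Hao and P. Barooah, "Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances," arXiv:1108.1409, 2011.

[12] J. Monteil, G. Russo and R. Shorten, "On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems," arXiv:1801.07564, 2018.

[13] T. Berger and B. Besselink, "String stability and guaranteed safety via funnel cruise control for vehicle platoons," arXiv:2405.07262, 2024.

[14] C. K. Verginis, C. P. Bechlioulis, D. V. Dimarogonas and K. J. Kyriakopoulos, "Robust distributed control protocols for large vehicular platoons with prescribed transient and steady-state performance," *IEEE Trans. Control Systems Technology*, vol. 26, 2018.

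[15] S. P. Bhat and D. S. Bernstein, "Continuous finite-time stabilization of the translational and rotational double integrators," *IEEE Trans. Automatic Control*, vol. 43, 1998.

[16] C. Qian and W. Lin, "A continuous feedback approach to global strong stabilization of nonlinear systems," *IEEE Trans. Automatic Control*, vol. 46, 2001.

[17] J. Glimm, "Solutions in the large for nonlinear hyperbolic systems of equations," *Comm. Pure Appl. Math.*, vol. 18, 1965.

[18] F. Golse and B. Perthame, "Optimal regularizing effect for scalar conservation laws," arXiv:1112.2309, 2011.

[19] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Comm. Math. Phys.*, vol. 28, 1972.

[20] V. I. Utkin, "Variable structure systems with sliding modes," *IEEE Trans. Automatic Control*, vol. 22, 1977.
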